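# Limits of Robust Informativity for Strong Observability: Order-Optimal Poisoning Bounds for Data from Few Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a dataset can be from losing its informativity for strong observability when both the plant and the experiment may be chosen. We consider linear systems with an unknown state matrix, $n$ states, $m$ independent inputs, and $p>m$ outputs. The data consist of $q$ trajectories of arbitrary lengths. For $n\ge 48(p+q)$, we show that the largest possible relative Frobenius distance to non-informative data is of order $\sqrt{(p-m)(p+q)}/n^{3/2}$. If the attacker must also destroy informativity for strong detectability, the order is $(p+q)/n^{3/2}$. The upper bounds use real invertible transformations of the successor-state data, which need not preserve the overlap between the two state data matrices. A weighted line network attains both orders against arbitrary perturbations.

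## I. Introduction

Data informativity certifies a property of an unknown system by verifying it for every model that explains the measurements [1]. Tests for strong observability and strong detectability are given in [2]. Takaki, Cetinkaya, and Ishii [3] showed that the first of these tests can be defeated by multiplying the data matrices by invertible matrices. They proposed the norm of the smallest such attack as a vulnerability metric, and bounded the norm of their attacks from below by a model-dependent quantity. In their five-node line network, a relative change of $3.7\times10^{-3}$ suffices.

An operator who obtains such a small number would try to increase it by relocating sensors, redesigning the input, or recording for longer. This raises the question of *how large the metric can be made at all*. To our knowledge, this question has not been studied. Recent work on poisoning constructs attacks on controller synthesis [4], [5], and [6] relates the duration of an experiment to the error tolerance of stabilization certificates. On the model-based side, the distance to uncontrollability has a classical singular value formula [7], and it decays like $1/n$ for an integrator chain [8]. These results do not bound the metric over all plants and experiments.

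The answer turns out to depend on the number of times the experiment is started. For exact rank conditions, several short trajectories can play the same role as one long trajectory [9]. The closest precedent we know for a difference between the two is statistical: Tu, Frostig, and Soltanolkotabi [10] showed that worst-case regression rates improve as the number of trajectories approaches the state dimension. Their limitation comes from particular hard systems under random noise. The limitation found here is deterministic and applies to every plant of the given dimensions.

We make three contributions, for a state dimension $n$ that is at least a constant multiple of $p+q$. First, we construct real invertible attacks in the class of [3] that inject a possibly complex zero and keep the model set nonempty. Second, we prove that every informative dataset admits such an attack of relative size $O(\sqrt{(p-m+2)(p+q)}/n^{3/2})$. An unstable zero can be injected at relative size $O((p+q)/n^{3/2})$, however stable the plant is. Third, for $p>m$, we give a network and an experiment that attain both orders. In particular, with one trajectory and fixed $p>m$, the best relative margin is of order $n^{-3/2}$, no matter how long the record is.

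Section II states the problem. Section III designs the attacks, and Section IV bounds their norms. Section V presents the line network, and Section VI concludes.

## II. Problem formulation

### A. Preliminaries

We use the setting of [2], [3] and allow several experiments. The plant is

$$
x_{t+1}=A_{\rm true}x_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t+Fw_t, \tag{1}
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, and unknown noise $w_t$. Among the matrices, only $A_{\rm true}$ is unknown. Redundant inputs are removed, so that $[B^{\mathsf T}\ D^{\mathsf T}]^{\mathsf T}$ has rank $m$. The case $m=0$ is allowed.

An experiment of length $T_i$ yields $[x_0\cdots x_{T_i-1}]$, $[x_1\cdots x_{T_i}]$, $[u_0\cdots u_{T_i-1}]$, and $[y_0\cdots y_{T_i-1}]$. Placing the matrices of $q$ experiments side by side gives $X_-,X_+,U_-,Y_-$, each with $T$ columns. We write $\mathcal D$ for their vertical stack. The model set $\Sigma(\mathcal D)$ consists of all real $A$ such that

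$$
X_+=AX_-+BU_-+EW_-,\qquad Y_-=CX_-+DU_-+FW_- \tag{2}
$$

for some $W_-$. This is the affine set of [2], [3], written without eliminating the noise.

A model $A$ is *strongly observable* if every noise-free trajectory of $(A,B,C,D)$ with zero output has $x_0=0$. It is *strongly detectable* if every such trajectory satisfies $x_t\to0$. We call $\lambda\in\mathbb C$ a *zero* of the model if there are complex vectors $x\ne0$ and $u$ with

$$
Ax+Bu=\lambda x,\qquad Cx+Du=0 .
$$

**Lemma 1** ([11, Ch. 7], [2]). A model is strongly observable if and only if it has no zero. It is strongly detectable if and only if it has no zero with $|\lambda|\ge1$.

**Definition 1.** The data $\mathcal D$ are *informative* for strong observability (strong detectability) if every model in $\Sigma(\mathcal D)$ has that property.

Thus non-informative data must be explained by at least one bad model. An attack that only empties the model set does not count as successful.

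Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\sigma_j$ is the $j$th largest singular value, and $\dagger$ is the pseudoinverse. The orthogonal projector onto $\mathcal V$ is $P_{\mathcal V}$. Real subspaces are complexified when needed.

### B. Problem formulation

The attacker in [3] replaces $\mathcal D$ by $\tilde{\mathcal D}=\Phi_a\mathcal D$, where $\Phi_a$ is block diagonal and nonsingular. We bracket this class between a smaller and a larger one.

**Definition 2.** An attack is *elementary* if it changes only $X_+$, replacing it by $\Phi X_+$, where $\Phi\in\mathbb R^{n\times n}$ is nonsingular and

$$
\operatorname{rank}(\Phi-I)\le2,\qquad \Phi[B\ \ E]=[B\ \ E].
$$

By (2), an elementary attack maps $A\in\Sigma(\mathcal D)$ to $\Phi A\in\Sigma(\tilde{\mathcal D})$, with the same noise sequence.

Let $d_{\rm SO}(\mathcal D)$ be the infimum of $\|\tilde{\mathcal D}-\mathcal D\|_{\rm F}$ over all real $\tilde{\mathcal D}$ that are not informative for strong observability. Let $\hat d_{\rm SO}(\mathcal D)$ be the same infimum over elementary attacks. The infimum over block diagonal nonsingular attacks lies between the two. Define $d_{\rm SD}\le\hat d_{\rm SD}$ in the same way for strong detectability. As in [3], $\tilde X_+$ need not be a shift of $\tilde X_-$, and relative errors are measured against $\|X_+\|_{\rm F}$.

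**Problem 1.** Given $(n,m,p,q)$, determine up to absolute constants

$$
\epsilon_{\rm SO}:=\sup\frac{d_{\rm SO}(\mathcal D)}{\|X_+\|_{\rm F}},\qquad
\epsilon_{\rm SD}:=\sup\frac{d_{\rm SD}(\mathcal D)}{\|X_+\|_{\rm F}} .
$$

The suprema range over all plants (1) and all data from $q$ trajectories that are informative for strong observability.

## III. Attack design

This section reduces attack design to a singular value problem. The following assumption is in force in Sections III and IV-B.

**Assumption 1.** The data consist of $q$ trajectories of (1) and are informative for strong observability. Moreover, $n\ge16k$, where

$$
k:=p+q+\operatorname{rank}E .
$$

Note that $k\geq2$. We fix any pair $(A,W_-)$ satisfying (2), so the attacker does not need to know $A_{\rm true}$.

### A. Construction of zero-output trajectories

Let $\mathcal X:=\{x\mid Cx\in\operatorname{im}D\}$ and $\mathcal Z:=(B\ker D)^\perp$. Define the pencil $K(\lambda)=K_+-\lambda K_-:\mathcal X\to\mathcal Z$ by

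$$
K_+x:=P_{\mathcal Z}(A-BD^\dagger C)x,\qquad K_-x:=P_{\mathcal Z}x .
$$

For $x\in\mathcal X$, the solutions of $Cx+Du=0$ form the set $-D^\dagger Cx+\ker D$. Every solution satisfies $K_+x=P_{\mathcal Z}(Ax+Bu)$. For each $\lambda$, one of them satisfies

$$
K(\lambda)x=Ax+Bu-\lambda x,\qquad Cx+Du=0. \tag{3}
$$

Next, let $\Pi$ be the orthogonal projector onto $(\operatorname{im}[B\ E])^\perp$, and set

$$
\mathcal R:=\operatorname{im}(\Pi X_+)^{\mathsf T}\subseteq\mathbb R^T,\qquad
\Gamma:=(\Pi X_+)^\dagger\Pi A .
$$

Since $\Pi X_+=\Pi AX_-$, we have

$$
\Gamma X_-=P_{\mathcal R}. \tag{4}
$$

**Lemma 2.** The following statements hold:

(i) $\mathcal X\subseteq\operatorname{im}X_-$.

(ii) $K(\lambda)$ is injective for every $\lambda\in\mathbb C$, and $0\le\dim\mathcal Z-\dim\mathcal X\le p-m$.

(iii) $\dim\mathcal R\ge n-k$.

(iv) $\operatorname{rank}E\le2p$, and hence $k\le3p+q$.

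*Proof.* (i) Suppose that $x\in\mathcal X\setminus\operatorname{im}X_-$, and let $Cx+Du=0$. We can redefine $A$ so that $Ax=-Bu$ without changing $AX_-$. This gives a model in $\Sigma(\mathcal D)$ with a zero at the origin, a contradiction.

(ii) Injectivity follows from (3) and Lemma 1. Moreover, $\dim\mathcal Z=n-m+\operatorname{rank}D$ and $\dim\mathcal X\ge n-p+\operatorname{rank}D$.

(iii) The origin is not a zero, so $(x,u)\mapsto Ax+Bu$ is injective on $\ker[C\ D]$. Its image has dimension at least $n+m-p$. Applying $\Pi$ lowers the dimension by at most $m+\operatorname{rank}E$. The resulting space is $\Pi A\mathcal X$, which lies in $\operatorname{im}\Pi X_+$ by (i).

(iv) Suppose that $\dim(E\ker F)>p$. Counting dimensions gives $x\neq0$ and $w$ with $Cx=0$, $Fw=0$, and $Ax=Ew$. Then $A-Ewx^{\mathsf T}/\|x\|^2$ belongs to $\Sigma(\mathcal D)$ and has a zero at the origin, a contradiction. Therefore $\operatorname{rank}E\le\dim(E\ker F)+\operatorname{rank}F\le2p$. ∎

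We now use the fact that the data are time series. Let $S$ be the cyclic shift on $\mathbb R^T$, with $Se_j=e_{j+1}$. A column of $X_--X_+S^{-1}$ vanishes unless it corresponds to the start of a trajectory. This matrix therefore has rank at most $q$, which is a displacement rank property in the spirit of [12]. For an integer $L\ge1$, define

$$
\mathcal J_L:=\left\{v\in\mathbb R^T\ \middle|\
\begin{bmatrix}X_--X_+S^{-1}\\ CX_-+DU_-\\ EW_-\end{bmatrix}S^tv=0\ \text{ for }-L<t\le L\right\}.
$$

This is a finite-horizon counterpart of the weakly unobservable coefficient space of [2], [3]. Its elements generate trajectories whose output vanishes for $2L$ steps.

**Lemma 3.** The codimension of $\mathcal J_L$ is at most $2Lk$. For $v\in\mathcal J_L$ and $-L<t\le L$, we have $X_-S^tv\in\mathcal X$ and

$$
K_+X_-S^tv=P_{\mathcal Z}X_+S^tv,\qquad K_-X_-S^tv=P_{\mathcal Z}X_+S^{t-1}v. \tag{5}
$$

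*Proof.* The stacked matrix has rank at most $k$, which gives the codimension. The vectors $x=X_-S^tv$ and $u=U_-S^tv$ satisfy $Cx+Du=0$, $Ax+Bu=X_+S^tv$, and $x=X_+S^{t-1}v$. These identities give the remaining claims. ∎

### B. Rank-two transformations and their feasibility

The injected zero may be complex, whereas the attack must be real. As with the real stability radius [13], this leads to a second singular value and a perturbation of rank two.

**Definition 3.** For $d>0$, a point $\lambda\in\mathbb C$ is *$d$-vulnerable* if $\|K(\lambda)x\|<d\|\Gamma x\|$ for all nonzero $x$ in some two-dimensional complex subspace of $\mathcal X$.

**Lemma 4.** If $\lambda_0$ is $d$-vulnerable, then there is an elementary attack with $\|(\Phi-I)X_+\|_{\rm F}<\sqrt2\,d$ such that $\Phi A$ has a zero $\lambda$ with $|\lambda|>|\lambda_0|$.

*Proof.* Write $\langle z\rangle:=[\operatorname{Re}z\ \ \operatorname{Im}z]$. Consider triples $(\lambda,x,H)$ with $\lambda\in\mathbb C$, complex $x\in\mathcal X$, and $H=H\Pi\in\mathbb R^{2\times n}$, such that $HA\langle x\rangle$ is nonsingular. Put

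$$
\Phi:=I-\langle K(\lambda)x\rangle\,(HA\langle x\rangle)^{-1}H .
$$

Then $\operatorname{rank}(\Phi-I)\le2$, $\Phi[B\ E]=[B\ E]$, and $\Phi Ax=Ax-K(\lambda)x$. By (3), $\lambda$ is a zero of $\Phi A$. Since $HB=0$, the identity $\det(I-MN)=\det(I-NM)$ gives

$$
\det\Phi=\frac{\det H\langle\lambda x\rangle}{\det HA\langle x\rangle}
=|\lambda|^2\,\frac{\det H\langle x\rangle}{\det HA\langle x\rangle}. \tag{6}
$$

We now choose the triple. The complex quadratic form $(\Gamma x)^{\mathsf T}\Gamma x$ vanishes at some $x\ne0$ in the subspace of Definition 3. There $\Gamma x\ne0$, so we may scale to $\|\Gamma x\|=\sqrt2$. The columns of $\langle\Gamma x\rangle$ are then orthonormal and lie in $\mathcal R$. Take

$$
\lambda=\lambda_0,\qquad H=\langle\Gamma x\rangle^{\mathsf T}(\Pi X_+)^\dagger\Pi .
$$

Then $HA\langle x\rangle=I_2$ and $HX_+=\langle\Gamma x\rangle^{\mathsf T}$, so

$$
\|(\Phi-I)X_+\|_{\rm F}=\|K(\lambda_0)x\|<\sqrt2\,d .
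$$

This strict inequality persists for nearby triples. Since $\dim\Pi\mathcal X\ge n-p-m-\operatorname{rank}E\ge n-2k\ge2$, the polynomial $\det H\langle x\rangle$ is not identically zero. Hence some nearby triple has $\det H\langle x\rangle\ne0$ and $|\lambda|>|\lambda_0|$. By (6), the corresponding $\Phi$ is nonsingular. ∎

## IV. Bounds on minimum norm attacks

It remains to find a vulnerable point. On the unit circle, averaging will suffice. The square-root dependence on $q$ requires a search over the whole complex plane, for which we prove a trace inequality.

### A. A trace inequality for rectangular pencils

The next lemma says that a nearly square pencil with many long, bounded trajectories must have small singular values somewhere. Its proof uses a regularized inverse and logarithmic determinant, as in the theory of the Brown measure [14]. Bounding a trace by an area integral is in the spirit of the Berger–Shaw inequality [15]. No result from these papers is needed.

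**Lemma 5.** Let $K(\lambda)=K_+-\lambda K_-$ map a complex Hilbert space of dimension $r$ into one of dimension $r+s$, where $s\ge0$. Let $L\ge1$, and let $J_t$, $-L<t\le L$, be contractions on the first space such that

$$
K_+J_t=K_-J_{t+1}\ \ (-L<t<L),\qquad \|K_-J_{1-L}\|\le\beta,\qquad\|K_+J_L\|\le\beta .
$$

For $d>0$, let $\nu(\lambda)$ be the number of eigenvalues of $K(\lambda)^*K(\lambda)$ smaller than $d^2$. Then

$$
|\operatorname{tr}J_0|\le\frac{L}{\pi}\int_0^{2\pi}\nu(e^{\mathrm i\theta})\,d\theta
+\frac\beta d\left(\frac r\pi\int_{\mathbb C}(s+2\nu)\,\omega^2\,d^2\lambda\right)^{1/2}. \tag{7}
$$

Here $d^2\lambda$ is area measure, $\omega=|\lambda|^{L-1}$ for $|\lambda|\le1$, and $\omega=|\lambda|^{-L-1}$ for $|\lambda|>1$. In particular, $\frac1\pi\int_{\mathbb C}\omega^2\,d^2\lambda=2/L$.

*Proof.* Fix $\tau>1$. Choose $g\in C^1[0,\infty)$ with $g(0)=0$, $g=1$ on $[d^2,\infty)$, and $0\le g'\le\tau/d^2$. Let $f(a):=g(a)/a$, extended continuously to $0$, and define

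$$
G(\lambda):=f(K^*K)K^* .
$$

The function $G$ is continuous and bounded on $\mathbb C$. Also, $I-GK=I-g(K^*K)$ is positive semidefinite, with trace at most $\nu(\lambda)$.

*Step 1: Green's formula.* Let $(a_j,v_j)$ and $(b_l,u_l)$ be complete orthonormal eigensystems of $K^*K$ and $KK^*$. Put $g_{jl}:=(g(a_j)-g(b_l))/(a_j-b_l)$, read as $g'(a_j)$ when $a_j=b_l$, and set

$$
\Omega(\lambda):=\sum_{j,l}g_{jl}\,v_jv_j^*K_-^*u_lu_l^* .
$$

We claim that, for a disc or annulus $\mathcal O$ and a scalar function $\psi$ holomorphic near its closure,

$$
\frac1{2\pi\mathrm i}\oint_{\partial\mathcal O}\psi\,G\,d\lambda=-\frac1\pi\int_{\mathcal O}\psi\,\Omega\,d^2\lambda . \tag{8}
$$

If $g$ is replaced by the monomial $a^{N+1}$, then $G=(K^*K)^NK^*$. Since $\partial K/\partial\bar\lambda=0$ and $\partial K^*/\partial\bar\lambda=-K_-^*$, we get

$$
\frac{\partial G}{\partial\bar\lambda}=-\sum_{i=0}^N(K^*K)^iK_-^*(KK^*)^{N-i}=-\Omega .
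$$

Thus (8) is Green's formula whenever $g$ is a polynomial vanishing at $0$. Such polynomials approximate our $g$ in $C^1$ on bounded intervals. The corresponding $G$ and $\Omega$ converge uniformly on $\overline{\mathcal O}$, which proves (8).

*Step 2: A mass bound.* Define

$$
c(\lambda):=\operatorname{tr}(\Omega K_-)=\sum_{j,l}g_{jl}|u_l^*K_-v_j|^2\ge0 .
$$

Let $\phi(a):=\int_0^af$, and let $M(\rho)$ be the mean of $\operatorname{tr}\phi(K^*K)$ over $|\lambda|=\rho$. Differentiation gives $\rho\,\partial_\rho\operatorname{tr}\phi(K^*K)=-2\operatorname{Re}\big(\lambda\operatorname{tr}(GK_-)\big)$. Hence (8) with $\psi=1$ yields

$$
\frac{\rho M'(\rho)}2=\frac1\pi\int_{|\lambda|<\rho}c\,d^2\lambda .
$$

The right-hand side is nondecreasing in $\rho$, while $M(\rho)\le2r\log\rho+O(1)$ as $\rho\to\infty$. Therefore

$$
\frac1\pi\int_{\mathbb C}c\,d^2\lambda\le r . \tag{9}
$$

*Step 3: A pointwise bound.* We have $0\le g_{jl}\le\tau/d^2$, and $g_{jl}=0$ unless $a_j<d^2$ or $b_l<d^2$. There are $\nu$ such indices $j$ and $s+\nu$ such indices $l$. For any operator $Z$ between the two spaces, it follows that

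$$
\sum_{j,l} g_{jl}|u_l^*Zv_j|^2\le\frac{\tau(s+2\nu)\|Z\|^2}{d^2}.
$$

By the Cauchy–Schwarz inequality,

$$
|\operatorname{tr}(\Omega Z)|\le\frac{\|Z\|}{d}\sqrt{\tau\,c\,(s+2\nu)} . \tag{10}
$$

*Step 4: Telescoping.* Let $R(\lambda):=\sum_{t=1-L}^L\lambda^{-t-1}J_t$, $Z_+:=K_+J_L$, and $Z_-:=K_-J_{1-L}$. The hypothesis gives $KR=\lambda^{-L-1}Z_+-\lambda^{L-1}Z_-$. Integrating over the unit circle,

$$
\operatorname{tr}J_0=\frac1{2\pi\mathrm i}\oint\operatorname{tr}\big((I-GK)R\big)\,d\lambda
+\frac1{2\pi\mathrm i}\oint\operatorname{tr}\big(\lambda^{-L-1}GZ_+-\lambda^{L-1}GZ_-\big)\,d\lambda .
$$

Since $\|R\|\le2L$ on the circle, the first term is bounded by the first term of (7).

In the second term, apply (8) on $1<|\lambda|<\rho$ to the part containing $Z_+$, and on the unit disc to the part containing $Z_-$. The integral over $|\lambda|=\rho$ is $O(\rho^{-L})$ because $G$ is bounded. Letting $\rho\to\infty$, the second term becomes

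$$
\frac1\pi\int_{|\lambda|>1}\lambda^{-L-1}\operatorname{tr}(\Omega Z_+)\,d^2\lambda
+\frac1\pi\int_{|\lambda|<1}\lambda^{L-1}\operatorname{tr}(\Omega Z_-)\,d^2\lambda .
$$

By (10), the Cauchy–Schwarz inequality, and (9), its modulus is at most $\sqrt\tau$ times the second term of (7). Let $\tau\downarrow1$. ∎

### B. Upper bounds for arbitrary plants and experiments

Combining the preceding lemmas gives the first main result.

**Theorem 1.** Under Assumption 1, the following bounds hold:

(i)
$$
\hat d_{\rm SO}(\mathcal D)\le28\,\frac{\sqrt{(p-m+2)k}}{n}\,\sigma_{\lfloor n/8\rfloor+1}(X_+)
\le80\,\frac{\sqrt{(p-m+2)k}}{n^{3/2}}\,\|X_+\|_{\rm F}.
$$

(ii)
$$
\hat d_{\rm SD}(\mathcal D)\le27\,\frac{k}{n^{3/2}}\,\|X_+\|_{\rm F}.
$$

*Proof.* (i) Let $L:=\lceil n/(12k)\rceil$, $j:=\lfloor n/8\rfloor$, and $\beta:=\sigma_{j+1}(X_+)$. Let $\mathcal V$ consist of all $v\in\mathcal R\cap\mathcal J_L$ such that $S^Lv$ and $S^{-L}v$ are orthogonal to the first $j$ right singular vectors of $X_+$. By Lemmas 2 and 3 and $k\ge2$,

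$$
\dim\mathcal V-2L\ge n-k-2L(k+1)-2j\ge\frac{3n}4-k-3Lk\ge\frac n2-4k\ge\frac n4 . \tag{11}
$$

The quantity $\|\Gamma x\|$ may be only a seminorm on $\mathcal X$. For $0<\varepsilon<1$, we therefore equip $\mathcal X$ with

$$
\|x\|_\varepsilon^2:=(1-\varepsilon)\|\Gamma x\|^2+\varepsilon\|X_-^\dagger x\|^2 .
$$

By Lemma 2(i) and (4), this is a Hilbert norm, and $\|\Gamma x\|\le\|x\|_\varepsilon\le\|X_-^\dagger x\|$.

For $-L<t\le L$, define $J_t:=X_-S^tP_{\mathcal V}\Gamma$ on $\mathcal X$. By Lemma 3, it maps $\mathcal X$ into itself. It is a contraction because

$$
\|J_tx\|_\varepsilon\le\|S^tP_{\mathcal V}\Gamma x\|\le\|x\|_\varepsilon .
$$

By (5), $K_+J_t=K_-J_{t+1}$ for $-L<t<L$. The operators $K_+J_L$ and $K_-J_{1-L}$ equal $P_{\mathcal Z}X_+S^{\pm L}P_{\mathcal V}\Gamma$, so their norms are at most $\beta$. Finally, $P_{\mathcal V}\Gamma X_-$ is the identity on $\mathcal V$ by (4), and hence $\operatorname{tr}J_0=\dim\mathcal V$. Lemma 5 thus applies for every $\varepsilon$, with $r\le n$ and $s\le p-m$.

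Suppose that no point is $d$-vulnerable, and take $0<d'<d$. Let $\nu_\varepsilon$ be the counting function of Lemma 5 for the norm $\|\cdot\|_\varepsilon$ and the threshold $d'$. For fixed $\lambda$, we have $\|K(\lambda)x\|\ge d\|\Gamma x\|$ on a subspace of codimension at most one. On that subspace,

$$
d'^2\|x\|_\varepsilon^2\le(d'/d)^2\|K(\lambda)x\|^2+\varepsilon d'^2\|X_-^\dagger x\|^2\le\|K(\lambda)x\|^2
$$

for all small $\varepsilon$, because $K(\lambda)$ is injective. Therefore $\limsup_{\varepsilon\downarrow0}\nu_\varepsilon(\lambda)\le1$ for every $\lambda$.

Since $\nu_\varepsilon\le n$, the reverse Fatou lemma applies to (7). Letting $\varepsilon\downarrow0$ and then $d'\uparrow d$, we obtain

$$
\dim\mathcal V\le2L+\frac\beta d\sqrt{\frac{2n(p-m+2)}L}.
$$

With (11) and $2n/L\le24k$, this gives

$$
d\le d_0:=\frac{4\beta}{n}\sqrt{24(p-m+2)k}.
$$

Thus a $d$-vulnerable point exists for every $d>d_0$, and Lemma 4 yields $\hat d_{\rm SO}\le\sqrt2\,d_0$. Both inequalities follow from $4\sqrt{48}<28$, $\beta^2\le8\|X_+\|_{\rm F}^2/n$, and $28\sqrt8<80$.

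(ii) Now let $L:=\lceil n/(6k)\rceil$ and $P:=P_{\mathcal J_L}$. For $-L\le t\le L+1$, let $h_t$ be proportional to $\sin\frac{\pi(t+L)}{2L+1}$, with $\sum_th_t^2=1$. Then $h_{-L}=h_{L+1}=0$ and

$$
\sum_{t=-L}^L(h_t-h_{t+1})^2=4\sin^2\frac{\pi}{4L+2}\le\frac{\pi^2}{4L^2}.
$$

For $|\lambda|=1$, define $J(\lambda):=\sum_th_t\lambda^{-t}X_-S^tP$, whose image lies in $\mathcal X$. By (5) and (4),

$$
KJ=\sum_{t=-L}^L(h_t-h_{t+1})\lambda^{-t}P_{\mathcal Z}X_+S^tP,\qquad
\Gamma J=\sum_th_t\lambda^{-t}P_{\mathcal R}S^tP .
$$

In particular, $\|\Gamma J\|^2\le(\sum_t|h_t|)^2\le2L$. Also,

$$
\|P_{\mathcal R}S^tP\|_{\rm F}^2\ge\dim(\mathcal R\cap S^t\mathcal J_L)\ge n-k-2Lk .
$$

Suppose that no point of the unit circle is $d$-vulnerable. Then $(KJ)^*KJ-d^2(\Gamma J)^*\Gamma J$ has at most one negative eigenvalue, so its trace is at least $-2Ld^2$. Averaging over the circle and using Parseval's identity gives

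$$
d^2(n-k-2Lk-2L)\le\frac{\pi^2}{4L^2}\|X_+\|_{\rm F}^2 .
$$

The factor in parentheses is at least $n-k-3Lk\ge n/2-4k\ge n/4$. Hence $d\le6\pi kn^{-3/2}\|X_+\|_{\rm F}$. For every larger $d$, Lemma 4 injects a zero with $|\lambda|>1$ at a cost below $\sqrt2\,d$. Since $6\sqrt2\,\pi<27$, the claim follows. ∎

Neither relative bound involves the data length, the input signal, or the spectrum of the plant. We have not optimized the constants.

## V. Line network example

We now show that both orders in Theorem 1 are attained. As in the example of [3], the network is a directed line. Here it has no self-loops, and a few of its edges are attenuated.

Let $p>m$ and $n\ge16(p+q)$. Put $s:=p-m$ and $\kappa:=\lceil(m+q)/s\rceil$, so that

$$
(p+q)/2\le s\kappa<p+q .
$$

Divide a line of $n-m$ nodes into $s$ blocks of $\kappa$ consecutive segments each. Choose the segment lengths to be nondecreasing along the line and to differ by at most one. The largest length $L$ then satisfies $L\le17n/(16s\kappa)$.

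In each block, the edge leaving segment $j<\kappa$ has weight

$$
\gamma_j:=\tfrac12\sqrt{j/\kappa}.
$$

All other edges have weight one, and the last node of each block is measured. Let $A_0$ and $C_0$ be the resulting state and output matrices. The square-root profile is borrowed from the creation operator of the harmonic oscillator, and (13) below is a form of the standard commutator estimate for that operator.

**Lemma 6.** For every complex $z\in\ker C_0$, we have $\|(A_0-\lambda I)z\|\ge\eta\|z\|$, where one may take

$$
\eta=\frac{\sqrt{(p-m)(p+q)}}{5n}\ \text{ for all }\lambda\in\mathbb C,\qquad
\eta=\frac{p+q}{5n}\ \text{ for }|\lambda|\ge1. \tag{12}
$$

*Proof.* Since $z$ vanishes at the end of each block, it suffices to treat one block. Let $r:=(A_0-\lambda I)z$. Index the entries in segment $j$ by $(j,1),\dots,(j,L_j)$, and let $\xi_j:=z_{j,L_j}$. With $\gamma_0=\xi_0=\xi_\kappa=0$, we have

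$$
r_{j,1}=\gamma_{j-1}\xi_{j-1}-\lambda z_{j,1},\qquad r_{j,i}=z_{j,i-1}-\lambda z_{j,i}\quad(i>1).
$$

Put $\rho_j:=\sum_i|r_{j,i}|$, so that $\|\rho\|\le\sqrt L\|r\|$.

If $|\lambda|\ge1$, forward substitution gives $|z_{j,i}|\le|\xi_{j-1}|/2+\rho_j$. Hence $\|\xi\|\le2\|\rho\|$ and $\|z\|\le2\sqrt L\|\rho\|\le2L\|r\|$.

If $|\lambda|\le1$, the numbers $\mu_j:=|\lambda|^{L_j}$ are nonincreasing, and

$$
\sum_i\lambda^{i-1}r_{j,i}=\gamma_{j-1}\xi_{j-1}-\lambda^{L_j}\xi_j .
$$

We use the identity $(\gamma a-\mu b)^2=(\mu a-\gamma b)^2+(\gamma^2-\mu^2)(a^2-b^2)$ with $a=|\xi_{j-1}|$ and $b=|\xi_j|$. Summation by parts gives

$$
\begin{aligned}
\|\rho\|^2&\ge\sum_{j=1}^\kappa(\gamma_{j-1}^2-\mu_j^2)\big(|\xi_{j-1}|^2-|\xi_j|^2\big)\\
&=\sum_{j=1}^{\kappa-1}\big(\gamma_j^2-\gamma_{j-1}^2+\mu_j^2-\mu_{j+1}^2\big)|\xi_j|^2\ge\frac{\|\xi\|^2}{4\kappa}.
\end{aligned} \tag{13}
$$

Backward substitution gives $|z_{j,i}|\le|\xi_j|+\rho_j$. Thus $\|z\|\le\sqrt L(2\sqrt\kappa+1)\|\rho\|\le3L\sqrt\kappa\|r\|$.

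Finally, the bounds on $L$ and $s\kappa$ give $2L\le5n/(p+q)$ and $2L\le3L\sqrt\kappa\le5n/\sqrt{s(p+q)}$. ∎

We next attach the inputs and choose the experiment. The diagonal matrix $I-A_0A_0^{\mathsf T}$ is positive semidefinite and has $1+s(\kappa-1)\le m+q$ nonzero entries. Write it as $\sum_{i=1}^{m+q}b_ib_i^{\mathsf T}$, allowing zero vectors, and set

$$
A=\begin{bmatrix}A_0&[\,b_1\cdots b_m\,]\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\I_m\end{bmatrix},\quad
C=\begin{bmatrix}C_0&0\\0&I_m\end{bmatrix},
$$

with $D$, $E$, and $F$ equal to zero. Start trajectory $i$ at $x_0^{(i)}=[\,b_{m+i}^{\mathsf T}\ \ 0\,]^{\mathsf T}$. In the first trajectory, apply $u_{jn}=e_j$ for $j=1,\dots,m$. All other inputs are zero. Each trajectory may have any length greater than $(m+1)n$.

This construction gives the second main result.

**Theorem 2.** Let $p>m\ge0$, $q\ge1$, and $n\ge16(p+q)$. The above data are informative for strong observability and satisfy $\|X_+\|_{\rm F}^2\le n$ and $\|\mathcal D\|_{\rm F}^2\le3n$. Moreover,

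$$
d_{\rm SO}(\mathcal D)\ge\frac{\sqrt{(p-m)(p+q)}}{10n},\qquad d_{\rm SD}(\mathcal D)\ge\frac{p+q}{10n}.
$$

*Proof.* By construction, $A^n=0$ and

$$
I-AA^{\mathsf T}=BB^{\mathsf T}+\sum_{i=1}^qx_0^{(i)}x_0^{(i)\mathsf T}.
$$

In particular, $\|A\|\le1$. The free response and the impulse responses in the first trajectory do not overlap in time. Therefore

$$
X_-X_-^{\mathsf T}=\sum_{t=0}^{n-1}A^t(I-AA^{\mathsf T})(A^{\mathsf T})^t=I .
$$

All terminal states vanish, so $\|X_+\|_{\rm F}^2\le n$. Also $\|U_-\|_{\rm F}^2=m$ and $\|Y_-\|_{\rm F}^2=p$, which gives $\|\mathcal D\|_{\rm F}^2\le3n$.

Let $\Pi=I-BB^{\mathsf T}$. Every $x\in\ker C$ has the form $(z,0)$ with $z\in\ker C_0$. Hence, with $\eta$ as in (12),

$$
\|\Pi(A-\lambda I)x\|\ge\eta\|x\|\qquad(x\in\ker C). \tag{14}
$$

So $A$ has no zero. Since $\Sigma(\mathcal D)=\{A\}$, the data are informative.

Let $\delta:=\|\tilde{\mathcal D}-\mathcal D\|_{\rm F}$, where we may assume $\delta<1$. Suppose that $\tilde A\in\Sigma(\tilde{\mathcal D})$ has a zero $\lambda$ with state direction $x$. Then $Cx=0$ and $\Pi\tilde Ax=\lambda\Pi x$. The vector $v:=\tilde X_-^\dagger x$ satisfies $\tilde X_-v=x$ and $\|v\|\le\|x\|/(1-\delta)$. Applying (2) to both datasets gives

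$$
\Pi(A-\lambda I)x=\Pi(A-\tilde A)\tilde X_-v=\Pi\big(A(\tilde X_--X_-)-(\tilde X_+-X_+)\big)v .
$$

With (14), this yields $\eta\le\sqrt2\,\delta/(1-\delta)$. Since $\eta\le1/80$, we obtain $\delta\ge\eta/(\sqrt2+\eta)\ge\eta/2$. The two choices of $\eta$ and Lemma 1 give the two bounds. ∎

Problem 1 is now answered in the following range.

**Corollary 1.** If $p>m$ and $n\ge48(p+q)$, then

$$
\frac1{10}\le\frac{n^{3/2}\,\epsilon_{\rm SO}}{\sqrt{(p-m)(p+q)}}\le240,\qquad
\frac1{10}\le\frac{n^{3/2}\,\epsilon_{\rm SD}}{p+q}\le81 .
$$

The same bounds hold if the attacker is restricted to block diagonal nonsingular attacks or to elementary attacks. The orders do not change if errors are measured against $\|\mathcal D\|_{\rm F}$.

*Proof.* By Lemma 2(iv), whose proof uses only informativity, $k\le3(p+q)$. Thus Assumption 1 holds. Since $p-m+2\le3(p-m)$, Theorem 1 gives the upper bounds. Theorem 2 gives the lower bounds, and its estimate of $\|\mathcal D\|_{\rm F}$ gives the last statement. ∎

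For fixed $p$ and $m$, the best margin in this range grows like $\sqrt q$ for strong observability and like $q$ for strong detectability. The extremal plant depends on $q$, so we do not claim that restarts improve the margin of every plant. Two further remarks delimit the results.

**Remark 1.** Theorem 1(i) needs some restriction on $q/n$. Take $m=0$, $C=e_n^{\mathsf T}$, and $q=n$ noise-free one-step trajectories with $X_-=\operatorname{diag}(4^{n-1},\dots,4,1)$ and $X_+=[\,e_2\cdots e_n\ 0\,]$. For $v\in\ker CX_-$, the vector $r=(X_+-\lambda X_-)v$ has entries $r_j=v_{j-1}-\lambda4^{n-j}v_j$, where $v_0=v_n=0$. There is an index before which $|\lambda|4^{n-j}\ge2$ and after which $|\lambda|4^{n-j}\le1/2$. Substituting from both ends towards this index gives $\|v\|\le2\|r\|$. Hence the data are informative and $\hat d_{\rm SO}\ge1/2$, whereas the bound in Theorem 1(i) would be $O(n^{-1/2})$.

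**Remark 2.** Remark 1 of [3] notes that an operator could detect an attack by comparing $\tilde X_-$ with $\tilde X_+$. An exact check of this kind changes the order of the answer. Take the network above with $m=0$, $p=q=1$, and $T\ge2n-1$. Its Hankel matrix $[Cx_{i+j}]_{i,j=0}^{n-1}$ is a permutation matrix. If the attacked data form one trajectory of an unobservable model, the corresponding Hankel matrix is singular. Each sample occurs at most $n$ times in it, so $\|\tilde X_--X_-\|_{\rm F}\ge n^{-1/2}$. Without the check, Theorem 1 gives an attack of norm $O(n^{-1})$.

## VI. Conclusion

For $p>m$ and $n\ge48(p+q)$, we have determined up to absolute constants the largest relative distance to non-informativity that data from $q$ trajectories can have. It is of order $\sqrt{(p-m)(p+q)}/n^{3/2}$ for strong observability and $(p+q)/n^{3/2}$ for strong detectability. Longer records and different inputs cannot overcome these limits, whereas more sensors or more trajectories raise them. The sharp constants remain open, as do the corresponding limits for $q$ comparable to $n$ or larger and for attacks that preserve the time-series overlap.
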